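# Exactness and worst-case convergence rates of higher order partial least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Keleş (2023) bound the error of their higher order partial least squares (HOPLS) estimator by $O_p(K\sqrt{d/n})$, where the number of components $K$ is fixed and $d$ is the sum of the dimensions. They assume spiked Gaussian covariates, an orthogonally decomposable cross-covariance tensor, and a Helland-type condition. We ask whether that condition is needed, and how fast the estimator converges when $K$ is not fixed. Rank-one steps are taken to be solved exactly. For orthogonally decomposable tensors, we show that the condition is necessary as well as sufficient for Fisher consistency. We then study the models of rank at most $R$, for a fixed $R\ge2$, that satisfy it and whose spikes are at most $\alpha^2$ times the covariate noise variance. For $\alpha>1$, the worst-case error constant is exponential in $K$. With the best number of components, the worst-case exponent of $\sqrt{d/n}$ equals one for $\alpha^2\le 2/5$, is below one for $\alpha>1$, and has exact order $1/\alpha$ as $\alpha\to\infty$. A change to the output step restores the rate $\sqrt{d/n}$, up to a logarithm, for every $\alpha$.

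## 1 Introduction

Partial least squares (PLS) is mainly used when the covariates are collinear. Its tensor versions (Bro, 1996; Zhao et al., 2012) also impose a low-rank structure on the response. We study the version in Algorithm 1 of Park and Keleş (2023), which is also the fitting step of their sparse method SHOPS. It attaches one rank-one response pattern to each latent score.

Their error bound is, to our knowledge, the best available for this estimator. It treats $K$ as fixed, and it displays a linear factor $K$. Results for related methods make mild growth plausible. Errors do not accumulate in successive rank-one approximations of a nearly orthogonally decomposable (odeco) symmetric tensor (Mu et al., 2015), and odeco factors can be perturbed without any gap condition (Auddy and Yuan, 2023). On the other hand, Krylov subspaces can be ill-conditioned (Carpraux et al., 1996), and Krylov conditioning enters recent bounds for single-response PLS (Finocchio and Krivobokova, 2023; Castelli et al., 2024). For ordinary PLS this sensitivity is temporary, since enough components return least squares. We show that for HOPLS it can be permanent.

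We make three contributions. **1)** We determine exactly when HOPLS is Fisher consistent for an odeco cross-covariance. **2)** For bounded rank, we prove lower and upper bounds showing that collinearity lowers the *exponent* of the worst-case rate, and we find the order of that exponent. The lower bound holds for all numbers of components at once, so tuning cannot avoid it. **3)** We trace the loss to the rank-one truncation of the loadings and remove it without changing the scores.

Section 2 treats the population algorithm, Section 3 the rates, and Section 4 the modified estimator. All proofs are in the supplement.

## 2 Tensor partial least squares

### 2.1 Notation and preliminaries

For a third order tensor $\mathcal T$, let $\mathcal T(v,a,b)$ be its contraction with three vectors. A dot leaves a mode free. The spectral norm $\|\mathcal T\|_2$ is the maximum of $\mathcal T(v,a,b)$ over unit vectors. The product $\mathcal T\times_1D$ applies the matrix $D$ to every first-mode fibre, and $\circ$ is the outer product. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

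### 2.2 Model and algorithm

We observe
$$\mathcal Y=\mathcal B\times_1X+\sigma_2\mathcal F\in\mathbb R^{n\times d_2\times d_3}.$$
The rows of $X\in\mathbb R^{n\times d_1}$ are independent $N(0,\Sigma_X)$ vectors with $\Sigma_X$ positive definite. The tensor $\mathcal F$ is independent of $X$ and has independent $N(0,1)$ entries. Put $\Sigma_{X\mathcal Y}=\mathcal B\times_1\Sigma_X$, $S_X=X^TX/n$ and $S_{X\mathcal Y}=\mathcal Y\times_1X^T/n$.

**Algorithm (HOPLS).** The input is a positive definite matrix $A$ and a tensor $\mathcal C$. Set $D_0=I$. For $k=1,2,\dots$:

1. Let $\mathcal C_{k-1}=\mathcal C\times_1D_{k-1}$ and $g_k=\|\mathcal C_{k-1}\|_2$. Stop if $g_k=0$.
2. Choose unit vectors with $\mathcal C_{k-1}(v_k,a_k,b_k)=g_k$.
3. Set $w_k=D_{k-1}^Tv_k$, $\omega_k=w_k^TAw_k$ and $D_k=D_{k-1}-Aw_kw_k^T/\omega_k$.

The output with $k\ge0$ components is
$$\mathcal B_k=\sum_{j\le k}\frac{g_j}{\omega_j}\,w_j\circ a_j\circ b_j,$$
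held constant once the algorithm stops. Ties may be broken in any way.

For the input $(S_X,S_{X\mathcal Y})$ we write $\hat{\mathcal B}_k$. The deflated design is then $XD_{k-1}^T$ and the $k$th score is $Xw_k$. So this is the algorithm of Park and Keleş with the rank-one step solved exactly. A *population run* has input $(\Sigma_X,\Sigma_{X\mathcal Y})$. It is *exact*, or Fisher consistent, if $\mathcal B_k=\mathcal B$ for some $k$.

We use their three structural hypotheses in normalized form.

**Assumption 1.** $\Sigma_X=I+\Gamma\Gamma^T$ with $\|\Gamma\|\le\alpha$, and $\sigma_2\le1$. We put $\kappa=1+\alpha^2$.

**Assumption 2.** $\Sigma_{X\mathcal Y}=\sum_s\vartheta_s\,u_{1s}\circ u_{2s}\circ u_{3s}$ has at most $R$ terms, with $0<\vartheta_s\le1$ and orthonormal factors in each mode.

**Condition 1.** There are mutually orthogonal $\Sigma_X$-invariant subspaces $H_s\ni u_{1s}$. We write $K=\sum_s\dim H_s$.

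Their condition, modelled on Helland and Almøy (1994), is the case in which each $H_s$ is spanned by spikes.

### 2.3 Population results

**Theorem 1.**

(a) *Under Assumption 2, the following are equivalent for any population run: (i) the run is exact; (ii) every $\mathcal C_k$ is odeco; (iii) Condition 1 holds.*

(b) *Let $\mathcal B$ be any tensor. If its mode-2 or mode-3 rank is at most one, every population run is exact. Otherwise, for almost every $\Sigma_X$, no population run is exact.*

(c) *For a fixed model with no exact population run, $\liminf_n\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F>0$ almost surely.*

The sufficiency of Condition 1 is essentially due to Park and Keleş. Its necessity comes from a mismatch within the algorithm. Deflation removes a score from *every* response pattern, while the output credits that score to *one* pattern. Whatever the score explains of the other patterns is lost, because all later scores are orthogonal to it.

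A sample satisfies Condition 1 only approximately, so the rate depends on how stable Theorem 1(a) is.

## 3 Asymptotic results for higher order partial least squares

### 3.1 Lower bounds

Define
$$\gamma(\alpha)=\inf_{\theta>0}\frac1\theta\operatorname{arcsinh}\frac{\cosh\theta}{\alpha}.$$
The ratio is below one exactly when $\tanh\theta>1/\alpha$, so $\gamma(\alpha)<1$ for all $\alpha>1$. Taking $\theta=1.2$ gives $\gamma(\alpha)\le1.51/\alpha$, and also $\gamma(\alpha)<1/2$ for $\alpha\ge3$.

**Theorem 2.** *The following models satisfy Assumptions 1 and 2 and Condition 1, with $R=d_2=d_3=2$ and $d_1=K$.*

(a) *For every $\alpha>0$, $K\ge3$ and $\sigma_2\in[0,1]$, there is a fixed model with*
$$\liminf_{n\to\infty}\mathbb P\Big(\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F\ge\frac{\alpha^{2(K-2)}}{4\sqrt n}\Big)\ge\frac12 .$$

(b) *Let $\alpha>1$ and $\gamma(\alpha)<\gamma<1$. Let $\sigma_2=1$ if $\gamma<1/2$, and $\sigma_2=n^{-1/4}$ otherwise. There is a sequence of models with $K=O(\log n)$ whose second rank-one term $\mathcal B^{(2)}$ has Frobenius norm of order $n^{-\gamma/2}$, and*
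$$\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F\ge(1-o_p(1))\,\|\mathcal B^{(2)}\|_F .$$

In (b), the best HOPLS fit errs by as much as if the second term had been omitted. On the same data, least squares has error $O_p(\sqrt{\log n/n})$, and so does matrix PLS with $K$ components.

Neither part contradicts the fixed-$K$ theorem of Park and Keleş. Part (a) shows that, for $\alpha>1$, its $O_p$ symbol hides a factor exponential in $K$. Their simulations use $\alpha=10$, where (b) gives errors at least of order $n^{-0.08}$. The mechanism is absent from those simulations because all spikes are equal there, which makes each $u_{1s}$ an eigenvector.

The construction places a weak pattern on the leading eigenvector and a strong pattern on the others. Sampling gives the strong pattern a component of size $n^{-1/2}$ along the leading eigenvector. That component grows geometrically, as in the classical analysis of the Lanczos method (Saad, 1980). The scores of the strong pattern then absorb the weak pattern before it is selected.

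### 3.2 Upper bounds

**Theorem 3.** *Suppose Assumptions 1 and 2 and Condition 1 hold. For $\nu\ge0$, let $\delta=\sqrt{(d_1+d_2+d_3+\nu)/n}$. There is a constant $C$, depending only on $\alpha$ and $R$, such that if $\delta\le1/C$, then with probability at least $1-3e^{-\nu}$,*
$$\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F\le C\varepsilon\qquad\text{and}\qquad\|\hat{\mathcal B}_K-\mathcal B\|_F\le C\sqrt K\,\varepsilon$$
*for each of the following values of $\varepsilon$:*

(a) $\varepsilon=(300\kappa)^K\delta$;

(b) $\varepsilon=\delta^{1/(300\sqrt\kappa)}$;

(c) $\varepsilon=\min\{K,\log(1/\delta)\}^2\,\delta$, *provided $\alpha^2\le2/5$.*

These bounds need no eigenvalue gaps and no lower bound on the $\vartheta_s$. The first inequality is attained by stopping when $g_k$ first falls below a suitable threshold.

The proof has three steps. **Step 1:** each iteration nearly selects one true pattern (Lemma 1). **Step 2:** the sum of $\omega_k^{-1/2}$ over the iterations spent on a pattern is logarithmic in the stopping level (Lemma 2). **Step 3:** an iteration multiplies the coupling between two patterns by at most $100\kappa/\omega_k$, and to first order it does so only if it selects one of them (Lemma 3).

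Fix $R\ge2$. Let $\gamma^*(\alpha)$ be the supremum of all $\gamma\le1$ such that $\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F=O_p(\delta^\gamma)$ along every sequence of models satisfying the three hypotheses with $\delta=\sqrt{(d_1+d_2+d_3)/n}\to0$. Theorems 2 and 3 give the following.

**Corollary 1.** *We have $\gamma^*(\alpha)=1$ for $\alpha^2\le2/5$ and $\gamma^*(\alpha)<1$ for $\alpha>1$. For all $\alpha>0$,*
$$\frac1{300\sqrt{1+\alpha^2}}\le\gamma^*(\alpha)\le\frac{1.51}{\alpha}.$$

## 4 Practical considerations for the loadings

The matrix $g_ka_kb_k^T$ is the best rank-one approximation of the loading $S_{X\mathcal Y}(w_k,\cdot,\cdot)$. Keep its best rank-$R$ approximation $[\,\cdot\,]_R$ instead. Let $k_\eta$ be the largest $k\ge0$ with $g_1,\dots,g_k>\eta$, and set
$$\tilde{\mathcal B}=\sum_{k\le k_\eta}\omega_k^{-1}\,w_k\circ[S_{X\mathcal Y}(w_k,\cdot,\cdot)]_R .$$
This is in the spirit of Bro et al. (2001), who relaxed the superdiagonal core of multilinear PLS.

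**Theorem 4.** *Suppose Assumptions 1 and 2 hold; Condition 1 is not required. Let $\delta$ be as in Theorem 3. There are $C,C'$ depending only on $\alpha$ and $R$ such that, if $\delta\le1/C$ and $\eta=C'\delta$, then with probability at least $1-3e^{-\nu}$,*
$$\|\tilde{\mathcal B}-\mathcal B\|_F\le C\delta\sqrt{\log(1/\delta)} .$$

## 5 Discussion

For an odeco cross-covariance, HOPLS is exact only when its response patterns use orthogonal invariant subspaces. Strong collinearity can make this separation unstable under sampling. Variable selection does not repair the problem: every coordinate is active in Theorem 2, so SHOPS with the correct active sets returns $\hat{\mathcal B}_K$.

Three questions remain open. We have not located the transition within $2/5\le\alpha^2\le1$. We have not found the sharp constant in Corollary 1, and the value 300 is not optimized. Finally, our upper bounds use exact rank-one steps and do not address their computation.

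## Supplementary material: proofs

### S1 An error identity and the proof of Theorem 1

Let $V_k=\operatorname{span}(v_1,\dots,v_k)$. We have $g_kv_k=\mathcal C_{k-1}(\cdot,a_k,b_k)$, and the range of $D_{k-1}$ is orthogonal to $V_{k-1}$. Hence the $v_k$ are orthonormal, and the $w_k$ are their $A$-orthogonalization. In particular $\omega_k$ lies between the extreme eigenvalues of $A$.

The vectors $t_k=A^{1/2}w_k/\sqrt{\omega_k}$ are orthonormal. With $P_k=I-\sum_{j\le k}t_jt_j^T$,
$$D_k=A^{1/2}P_kA^{-1/2},\qquad \sqrt{\omega_k}\,t_k=P_{k-1}A^{1/2}v_k .$$
Put $M_k=(\mathcal B\times_1D_{k-1}A)(v_k,\cdot,\cdot)$. Expanding the first mode along the $t_j$ gives
$$\|(\mathcal B_k-\mathcal B)\times_1A^{1/2}\|_F^2=\sum_{j\le k}\frac{\|M_j-g_ja_jb_j^T\|_F^2}{\omega_j}+\|\mathcal B\times_1P_kA^{1/2}\|_F^2. \tag{1}$$
In a population run, $M_k=\mathcal C_{k-1}(v_k,\cdot,\cdot)$ has leading singular triple $(g_k,a_k,b_k)$, and the last term vanishes at termination. So **a population run is exact if and only if every $M_k$ has rank one.**

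Under Assumption 2, write $\mathcal B=\sum_s\beta_s\circ u_{2s}\circ u_{3s}$ with $\beta_s=\vartheta_s\Sigma_X^{-1}u_{1s}$. Put $r_{s,k}=D_kA\beta_s$. Then
$$M_k=\sum_s\langle v_k,r_{s,k-1}\rangle u_{2s}u_{3s}^T,\qquad r_{s,k}=r_{s,k-1}-\frac{\langle v_k,r_{s,k-1}\rangle}{\omega_k}Aw_k. \tag{2}$$

*Proof of (a).* At a maximizer of an odeco tensor, the first vector is a first-mode factor up to sign. So (ii) makes every $M_k$ rank one and implies (i).

Assume (iii). If each of $v_1,\dots,v_{k-1}$ lies in some $H_s$, then $r_{s,k-1}\in H_s$ for all $s$. Hence $\mathcal C_{k-1}$ is odeco and $v_k$ again lies in some $H_s$. This gives (ii).

Assume (i). By (2), exactly one coefficient of $M_k$ is nonzero, say that of $s_k$, and $g_kv_k=\pm r_{s_k,k-1}$. Let $U_s=\operatorname{span}\{v_k:s_k=s\}$. These spaces are mutually orthogonal.

The residual $r_s$ changes only at steps with $s_k=s$, and it ends at zero. So all its values lie in $U_s$. Thus $u_{1s}\in U_s$ and, by (2), $Aw_k\in U_{s_k}$. By counting dimensions, $\{Aw_k:s_k=s\}$ is a basis of $U_s$. Each $w_k$ lies in $\bigoplus_sU_s$ and is orthogonal to $Aw_j$ for $j\ne k$, so $w_k\in U_{s_k}$. Therefore $AU_s=U_s$, which is (iii).

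*Proof of (b).* All $M_k$ lie in the space $\mathcal L=\{\mathcal B(v,\cdot,\cdot):v\in\mathbb R^{d_1}\}$. A linear space of matrices of rank at most one has a common column direction or a common row direction. So in the first case all $M_k$ have rank one, and in the second case the rank-one matrices form a null cone in $\mathcal L$.

Let $B$ be the $d_1\times d_2d_3$ unfolding of $\mathcal B$. Exactness makes $a_1b_1^T\in\mathcal L$ an eigenvector of $B^T\Sigma_X^2B$. If $\Sigma_X$ has a density, this operator has a density among the symmetric operators on $\mathcal L$. Its eigenvectors then almost surely avoid the null cone.

*Proof of (c).* The sample covariances converge almost surely. Suppose the minimal error tends to zero along a subsequence. Pass to a further subsequence on which the minimizing $k\le d_1$ is constant and all $v_j,a_j,b_j$ converge. After terms with $g_j\to0$ are dropped, the limit is an exact population run. ∎

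### S2 Proof of Theorem 2

**The model.** Fix $1<\ell<\kappa$ and let $m=K-1$. Let $T_i$ be the Chebyshev polynomials shifted to $[1,\ell]$, and let $\Lambda$ be diagonal with the $m$ zeros of $T_m$ as entries. Let $c=m^{-1/2}(1,\dots,1)^T\in\mathbb R^m$, and let $e$ be the last coordinate vector of $\mathbb R^K$. Set
$$\Sigma_X=\Lambda\oplus\kappa,\qquad \Sigma_{X\mathcal Y}=(c,0)\circ e_1\circ e_1+\vartheta\,e\circ e_2\circ e_2,\qquad \vartheta=\frac12\Big(\sum_{i<m}T_i(0)^2\Big)^{-1/2}.$$
All three hypotheses hold, and $\beta_2=\vartheta e/\kappa$.

Put $\Delta=\sigma_2^2m/(n\vartheta^2)$. In both parts we will have
$$m=O(\log n),\qquad\vartheta\sqrt n\to\infty,\qquad m^2\Delta=o(n^{-1/2}). \tag{3}$$
Let $A=S_X$ and $\mathcal N=S_{X\mathcal Y}-\mathcal B\times_1A$. We work on an event of probability arbitrarily close to one on which $\|A-\Sigma_X\|=O(\sqrt{m/n})$ and $\|\mathcal N\|_F=O(\vartheta\sqrt\Delta)$. Constants may depend on $\alpha$, $\ell$ and this event.

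**A polynomial estimate.** Let $A'$ be symmetric and $c'$ a vector, within $O(\sqrt{m/n})$ of $\Sigma_X$ and $(c,0)$ respectively. Let $(\lambda',e')$ be the leading eigenpair of $A'$, with $e'$ near $e$. A rotation within $O(\sqrt{m/n})$ of $I$ brings $A'$ to the form $\Lambda'\oplus\lambda'$ and $c'$ to $(c'',\xi)$, where $\xi=\langle e',c'\rangle$.

For $i<m$, the polynomial $T_i$ is $O(m^2)$-Lipschitz on an interval containing the spectra of $\Lambda$ and $\Lambda'$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm with the same constant. Hence
$$\|T_i(\Lambda')c''-T_i(\Lambda)c\|=O(m^3/\sqrt n).$$
By discrete orthogonality, the vectors $T_i(\Lambda)c$, $0\le i<m$, are orthogonal with squared norms $1,\frac12,\dots,\frac12$. So the vectors $T_i(A')c'$ are linearly independent. If $\phi=\sum_{i<m}\phi_iT_i$ has $\phi(0)=1$, then $\sum\phi_i^2\ge4\vartheta^2$ by Cauchy–Schwarz, and therefore
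$$\|\phi(A')c'\|\ge(\sqrt2-o(1))\,\vartheta. \tag{4}$$

**The first $m$ steps select the first pattern.** Let $r_k=\mathcal C_k(\cdot,e_1,e_1)$. We show by induction that $\|r_{k-1}\|\ge1.4\vartheta$ for $k\le m$. This is clear for $k=1$.

At every step, the $(1,2)$ and $(2,1)$ fibres of $\mathcal C_{k-1}$ have norm $O(\vartheta\sqrt\Delta)$. The $(2,2)$ fibre has norm at most $\|A\|\vartheta/\kappa+o(\vartheta)=(1+o(1))\vartheta$. Whenever $\|r_{k-1}\|\ge1.4\vartheta$, the singular vector equations for the $2\times2$ matrix $\mathcal C_{k-1}(v_k,\cdot,\cdot)$ give
$$|a_{k2}|+|b_{k2}|=O(\sqrt\Delta),\qquad\text{hence}\qquad v_k=\pm r_{k-1}/\|r_{k-1}\|+O(\Delta). \tag{5}$$

Suppose (5) holds for $k\le j$, where $j\le m$. We have $r_{k-1}-r_k=\langle v_k,r_{k-1}\rangle Aw_k/\omega_k$ and $\|r_k\|=O(\|r_{k-1}\|)$. So, for $k<j$, the vector $Aw_k$ lies within $O(\Delta)$ of $V_{k+1}$. Each $v_k$ is a combination of $w_1,\dots,w_k$ with bounded coefficients. Thus the component $z_k$ of $Av_k$ orthogonal to $V_{k+1}$ is $O(m\Delta)$.

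As in the backward error analysis of Stewart (2002), put
$$A'=A-\sum_{k<j}(z_kv_k^T+v_kz_k^T),\qquad c'=\langle v_1,r_0\rangle v_1 .$$
Then $\|A'-A\|+\|c'-r_0\|=O(m^2\Delta)$, and $A'v_k\in V_{k+1}$ for $k<j$. By the linear independence above,
$$V_j=\{\phi(A')c':\deg\phi<j\}.$$
Now $r_j=r_0-Ax$ for some $x\in V_j$ of bounded norm. So $r_j=\phi(A')c'+O(m^2\Delta)$ with $\deg\phi\le j$ and $\phi(0)=1$. If $j<m$, then (3) and (4) give $\|r_j\|\ge1.4\vartheta$. This completes the induction. From now on $A'$ and $c'$ refer to $j=m$.

**The loss.** By (5), for every $k$ the $(2,2)$ fibre of $\hat{\mathcal B}_k$ is within $O(m\Delta)$ of a vector orthogonal to $AV_m$. Test its difference from $\beta_2$ against $Az$, where $z=T_{m-1}(A')c'\in V_m$.

The component of $A'z$ along $e'$ has length
$$\zeta=|\lambda'\xi\,T_{m-1}(\lambda')|=(1+o(1))\,\kappa|\xi|\,T_{m-1}(\kappa).$$
Its orthogonal component has length at most $\ell$. Therefore
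$$\min_k\|\hat{\mathcal B}_k-\mathcal B\|_F\ge\frac\vartheta\kappa\Big(\frac{\zeta}{\sqrt{\ell^2+\zeta^2}}-\|e'-e\|\Big)-O(m^2\Delta). \tag{6}$$

The eigenvector equation gives $e'_{1:m}=(\kappa-\Lambda)^{-1}(Ae)_{1:m}+o(n^{-1/2})$. Also $r_0=A\beta_1+\mathcal N(\cdot,e_1,e_1)$. Hence
$$\xi=\frac1n\sum_{i=1}^nX_{iK}\big\{\kappa X_{i,1:m}(\kappa-\Lambda)^{-1}\Lambda^{-1}c+\sigma_2\mathcal F_{i11}\big\}+o(n^{-1/2}).$$
Each summand is a product of independent centred normal variables, with variances $\kappa$ and at least $1/\ell$. So $\sqrt n\,\xi$ is asymptotically normal with variance at least one.

*Part (a).* With $m$ and $\ell$ fixed, (3) holds. By (6), the minimal error multiplied by $\sqrt n$ is at least
$$\ell^{-1}\vartheta T_{m-1}(\kappa)\sqrt n\,|\xi|-\kappa^{-1}\vartheta\sqrt n\,\|e'-e\|-o_p(1).$$
As $\ell\downarrow1$, we have $\vartheta\to0$ and $\vartheta T_{m-1}(\kappa)\to\alpha^{2(K-2)}/2$. The limit laws of $\sqrt n\|e'-e\|$ remain tight, since the gap $\kappa-\ell$ stays bounded below. As $\mathbb P(|N(0,1)|>1/2)>0.6$, any $\ell$ close enough to one proves (a).

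*Part (b).* Choose $\theta$ so that $\theta_0=\operatorname{arcsinh}(\alpha^{-1}\cosh\theta)<\gamma\theta$, and set $\ell=1+\alpha^2/\cosh^2\theta$. Then $T_i(\kappa)=\cosh(2i\theta)$ and $|T_i(0)|=\cosh(2i\theta_0)$.

Take $m=\lfloor\gamma\log n/(4\theta_0)\rfloor$. Then $\vartheta\asymp n^{-\gamma/2}$, and (3) holds for the stated $\sigma_2$. Moreover $T_{m-1}(\kappa)/\sqrt n\to\infty$, so $\zeta\to\infty$ in probability. Since $\|\mathcal B^{(2)}\|_F=\vartheta/\kappa$, inequality (6) proves (b). ∎

### S3 Three lemmas

In S3 and S4, the constants $C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $R$. "Small" means below a constant of the same kind.

Again let $A=S_X$ and $\mathcal N=S_{X\mathcal Y}-\mathcal B\times_1A$. With probability at least $1-3e^{-\nu}$,
$$\|A-\Sigma_X\|\le C\delta,\qquad\|\mathcal N\|_2\le C\delta .$$
The first is the standard bound for a Gaussian sample covariance (Vershynin, 2018, Section 4.7). The second follows, conditionally on $X$, from the bound $O(\sqrt{d_1+d_2+d_3+\nu})$ on the spectral norm of a standard Gaussian tensor (Tomioka and Suzuki, 2014). We work on this event. For small $\delta$, the spectrum of $A$ lies in $[1/2,2\kappa]$, and so $\|D_k\|\le C$.

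Fix $\eta\le1/2$ with $\delta/\eta$ small. For $k\le k_\eta$, let $s_k$ maximize $|\langle v_k,r_{s,k-1}\rangle|$. Within step $k$ we drop the time indices and write $s=s_k$.

**Lemma 1.** *Let $k\le k_\eta$. Then $\|r_j\|\le g+C\delta$ for all $j$, and $|\langle v,r_s\rangle|\ge g-C\delta$. Consequently $\|r_s-\langle v,r_s\rangle v\|\le C\sqrt{g\delta}$. If also $|\langle v,r_j\rangle|\le g/2$ for all $j\ne s$, then after sign changes*
$$\|gv-r_s\|\le C\delta,\qquad\|M_k-gab^T\|_F\le C\Big(\delta+\max_{j\ne s}|\langle v,r_j\rangle|\Big).$$

*Proof.* The tensor $\mathcal C_{k-1}$ differs from $\sum_jr_j\circ u_{2j}\circ u_{3j}$ by $O(\delta)$ in spectral norm. Contracting with $u_{2j}$ and $u_{3j}$ gives the first bound. Contracting with $v$ and using (2) gives the second, and the third follows by Pythagoras' theorem.

Under the extra hypothesis, the leading singular value of $M_k$ has a gap of at least $g/3$. By Wedin (1972), a perturbation moves the leading singular vectors by at most a constant times its norm divided by the gap. So $a=u_{2s}+O(\delta/g)$ and $b=u_{3s}+O(\delta/g)$, up to signs. The claims follow from $gv=\mathcal C_{k-1}(\cdot,a,b)$ and $\|\mathcal C_{k-1}\|_2=g$. ∎

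The next proof uses the two errors that appear in potential-function analyses of conjugate gradients; see Karimi and Vavasis (2016).

**Lemma 2.** *For each $s$,*
$$\sum_{k\le k_\eta:\ s_k=s}\omega_k^{-1/2}\le4\log(C/\eta).$$
*In particular $k_\eta\le C\log(1/\eta)$.*

*Proof.* Let $\mathcal E$ and $\mathcal H$ be the squared distances from $\beta_s$ to $V_{k-1}$ in the $A$-norm and the Euclidean norm. Both are nonincreasing in $k$. They satisfy $\mathcal E/(2\kappa)\le\mathcal H\le2\mathcal E$ and $\mathcal E=\langle r_s,\beta_s\rangle\asymp\|r_s\|^2$. Step $k$ lowers them by $\langle v,r_s\rangle^2/\omega_k$ and $\langle v,\beta_s\rangle^2$ respectively.

Suppose $s_k=s$. The vector $r_s-\langle v,r_s\rangle v$ is orthogonal to $V_{k-1}$, so Lemma 1 gives
$$\langle v,r_s\rangle\langle v,\beta_s\rangle\ge\mathcal E-C\sqrt{g\delta\mathcal H}\ge\mathcal E/\sqrt2 .$$
Hence $\log(\mathcal E\mathcal H)$ falls by at least
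$$\frac{\langle v,r_s\rangle^2}{\omega_k\mathcal E}+\frac{\langle v,\beta_s\rangle^2}{\mathcal H}\ge\frac{\sqrt2\,\mathcal E}{\sqrt{\omega_k\mathcal E\mathcal H}}\ge\omega_k^{-1/2}.$$
The product $\mathcal E\mathcal H$ starts below $C$. It is at least $\eta^4/C$ before the last step that selects $s$, and that step contributes at most $\sqrt2$ to the sum. ∎

**Measuring the coupling.** Put $y_j=P_kA^{1/2}\beta_j$ for $j\ge1$, and $y_0=0$. Then $r_j=A^{1/2}y_j$. Consider an orthogonal decomposition of the range of $P_k$ as $H_0\oplus H_1\oplus\cdots$, with projections $\Pi_j$. For $j\ne l$ define
$$x_j=\Pi_jy_j,\quad G_j=\Pi_jA|_{H_j},\quad e_j=\|G_j^{1/2}x_j\|,\quad f_{jl}=\Pi_jy_l,\quad E_{jl}=\Pi_jA|_{H_l}.$$
We use two measures of coupling:
$$N_{jl}=\|f_{jl}\|+\|f_{lj}\|+\tfrac74\big(\|x_j\|+\|x_l\|+\tfrac{\eta}{100}\big)\|E_{jl}\|,$$
$$\tilde N_{jl}=|f_{jl}|+|f_{lj}|+\kappa^{-1}(e_j+e_l+\eta)\,|E_{jl}| .$$
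Here $|f|=\|G_j^{-1/2}f\|$ for $f\in H_j$, and $|E_{jl}|=\|G_j^{-1/2}E_{jl}G_l^{-1/2}\|$. The two measures agree up to a factor $C$. Let $\chi_k=\max_{j\neq l}N_{jl}$.

At $k=0$, take the subspaces of Condition 1, with $H_0$ their orthogonal complement. Since $\|A^{1/2}-\Sigma_X^{1/2}\|\le C\delta$, we have $\chi_0\le C\delta$.

**Lemma 3.** *Let $k\le k_\eta$, and suppose that $\chi=\chi_{k-1}$ has $\chi/\eta$ small. Put $\rho=\delta+\chi^2/\eta$. Then $\|M_k-gab^T\|_F\le C(\delta+\chi)$. The range of $P_k$ has a decomposition in which $\dim H_s$ is smaller by one, the other dimensions are unchanged, and the new couplings satisfy:*

(i) $\tilde N'_{js}\le(100\kappa/\omega_k)\tilde N_{js}+C\rho$, *and* $\tilde N'_{jl}\le\tilde N_{jl}+C\rho$ *if* $s\notin\{j,l\}$;

(ii) $N'_{jl}\le N_{jl}+C\rho$ *for all $j\ne l$, if $\kappa\le7/5$.*

*Proof.* Let $G$ be the compression of $A$ to the range of $P_{k-1}$. By Lemma 1,
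$$e_s=g+O(\chi+\delta),\qquad e_j\le g+O(\chi+\delta). \tag{7}$$
So $\|E_{js}\|=O(\chi/g)$, while every $\|E_{jl}\|$ is $O(\chi/\eta)$.

For $j\ne s$ we have $\langle r_s,r_j\rangle=\langle y_s,Gy_j\rangle=O(g\chi)$. Hence $|\langle v,r_j\rangle|\le C(\chi+\sqrt{g\delta})\le g/2$, and the second half of Lemma 1 applies. It improves this bound to $|\langle v,r_j\rangle|\le C(\chi+\delta)$, which proves the first claim.

*The score.* For $j\ne s$ put $h_j=G_jf_{js}+E_{js}x_s=O(\chi)$. Then
$$g\sqrt{\omega_k}\,t_k=Gy_s+O(\delta)=G_sx_s+\sum_{j\ne s}h_j+O(\rho).$$
Define
$$\bar t=\frac{G_sx_s}{\|G_sx_s\|},\qquad\bar\omega=\frac{\|G_sx_s\|^2}{e_s^2},\qquad\tau=\frac{\sum_{j\ne s}h_j}{\|G_sx_s\|}.$$
We obtain $t_k=\bar t+\tau+O(\rho/g)$, with $\tau\perp H_s$ and $\|\tau\|=O(\chi/g)$. Also $\bar\omega\ge\omega_k/2$. So there is a rotation
$$\Omega=I+\tau\bar t^T-\bar t\tau^T+O(\rho/g)\quad\text{with}\quad\Omega\bar t=t_k .$$

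*The update.* Take the new subspaces to be $\Omega(H_s\cap\bar t^\perp)$ and $\Omega H_j$ for $j\ne s$. We identify them with their preimages under $\Omega$. Let $Q=I-\bar t\bar t^T$ and $z=QG_s\bar t\in H_s$. The new data are $Q\Omega^Ty_j$ and $Q\Omega^TG\Omega Q$.

Use $\langle\bar t,x_s\rangle=\|G_sx_s\|/\bar\omega$, $\langle\bar t,y_j\rangle=O(\chi)$ for $j\ne s$, and $G\bar t=G_s\bar t+O(\chi/g)$. This gives
$$y_s'=Qy_s-\sum_{j\ne s}\frac{h_j}{\bar\omega}+O(\rho),\qquad y_j'=Qy_j+O(\rho),$$
$$G'=QGQ-\tau z^T-z\tau^T+O(\rho/g).$$
All weights multiplying the blocks $E_{jl}$ are $O(g)$, and $\chi\le g$. So the remainders change $N_{jl}$ and $\tilde N_{jl}$ by $O(\rho)$, including through the diagonal blocks in $|\cdot|$.

Without the remainders, pairs not containing $s$ are unchanged. For the other pairs,
$$f'_{js}=f_{js}-\frac{h_j}{\bar\omega},\quad f'_{sj}=Qf_{sj},\quad E'_{js}=E_{js}Q-\frac{h_jz^T}{\|G_sx_s\|},\quad x_s'=Qx_s, \tag{8}$$
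and $G_s'$ is the compression of $G_s$.

*Proof of (i).* Write $\tilde N=\tilde N_{js}$ and $q=\sqrt{2\kappa/\bar\omega}\ge1$. The norm $|\cdot|$ is dual to the $G_s$-norm, so it does not increase under compression. In particular $|z|\le\|G_s^{1/2}\bar t\|\le\sqrt{2\kappa}$. Also $|h_j|\le2\kappa\tilde N$. From (8),
$$|f'_{js}|\le(1+q^2)\tilde N,\quad|f'_{sj}|\le\tilde N,\quad|E'_{js}|\le(1+2q)\frac{\kappa\tilde N}{e_s},\quad e_s'\le(1+q)e_s .$$
By (7), both $e_j$ and $\eta$ are at most $2e_s$. Therefore
$$\tilde N'\le\{2+q^2+(5+q)(1+2q)\}\tilde N\le21q^2\tilde N\le\frac{100\kappa}{\omega_k}\tilde N .$$

*Proof of (ii).* Suppose first that the spectrum lies in $[1,7/5]$. Then
$$\|I-G_j/\bar\omega\|\le\tfrac25,\qquad\|z\|\le\tfrac15,\qquad\|Qx_s\|\le\|(I-\tfrac56G_s)x_s\|\le\tfrac16\|x_s\|.$$
By (7), $\|x_j\|+\|Qx_s\|+\eta/100\le1.18\,\|G_sx_s\|$. So the rank-one term in (8) adds at most
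$$0.413\,\|h_j\|\le0.413\big(\tfrac75\|f_{js}\|+\|E_{js}\|\|x_s\|\big)$$
to $N'_{js}$. In the resulting bound on $N'_{js}$:

- the coefficient of $\|f_{js}\|$ is $0.4+0.413\cdot1.4<0.98$;
- the coefficient of $\|E_{js}\|\|x_s\|$ is $1+\frac7{24}+0.413<1.71<\frac74$;
- the other coefficients equal those in $N_{js}$.

The strict inequalities persist when the spectral interval is enlarged by $O(\delta)$. ∎

### S4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Suppose $\chi_k\le\chi^*$ for all $k<k_\eta$, with $\chi^*/\eta$ small. Each of the first $k_\eta$ steps removes one dimension from some $H_s$ with $s\ge1$, so $k_\eta\le K$.

At time $k_\eta$, every $\|r_j\|$ is at most $C\eta$. For $k>k_\eta$ we have $\mathcal C_{k-1}=\mathcal C_{k_\eta}\times_1D_{k-1}$, so $g_k\le C\eta$. Identity (1), Lemma 3 and the $A$-orthogonality of the $w_k$ now give
$$\|\hat{\mathcal B}_{k_\eta}-\mathcal B\|_F\le C\big\{\sqrt{k_\eta}\,(\chi^*+\delta)+\eta\big\},\qquad\|\hat{\mathcal B}_K-\hat{\mathcal B}_{k_\eta}\|_F\le C\sqrt K\eta. \tag{9}$$
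It remains to choose $\eta$ and to bound $\chi_k$ by induction.

(a) While $\chi/\eta$ is small, Lemma 3(i) gives $\max\tilde N'\le201\kappa\max\tilde N+C\delta$. So $\chi_k\le C(201\kappa)^K\delta$, with $C$ independent of $\eta$. The induction closes for $\eta=C'(201\kappa)^K\delta$ with $C'$ large, and (9) gives (a). If this $\eta$ exceeds $1/2$, the claim follows directly from $\|\mathcal B\|_F\le\sqrt R$ and $g_k\le C$.

(b) For a given pair of indices, only the steps that select one of the two contribute a multiplier. Each multiplier is at least one. By $\log x\le\sqrt x$ and Lemma 2, their product is at most
$$\exp\Big(10\sqrt\kappa\sum\omega_k^{-1/2}\Big)\le C\eta^{-80\sqrt\kappa}.$$
Take $\eta=\delta^{1/(200\sqrt\kappa)}$. As long as $\rho\le2\delta$, Lemmas 2 and 3 give $\chi_k\le C\delta^{3/5}\log(1/\delta)$. For small $\delta$, this implies $\chi_k^2/\eta\le\delta$ and that $\chi_k/\eta$ is small. The induction closes, and (9) gives (b).

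(c) Let $L=\min\{K,\log(1/\delta)\}$ and $\eta=C'L^2\delta$. By Lemma 2 and the dimension count, at most $CL$ steps occur. As long as $\rho\le2\delta$, Lemma 3(ii) gives $\chi_k\le CL\delta$. For $C'$ large, this implies $\chi_k^2/\eta\le\delta$ and that $\chi_k/\eta$ is small. Now (9) gives (c). ∎

*Proof of Theorem 4.* The loading $S_{X\mathcal Y}(w_k,\cdot,\cdot)$ differs from $M_k$ by $O(\delta)$ in operator norm, and $M_k$ has rank at most $R$. So its best rank-$R$ approximation differs from $M_k$ by a matrix of rank at most $2R$ and operator norm $O(\delta)$.

Identity (1) holds with these approximations in place of $g_ka_kb_k^T$. It gives
$$\|\tilde{\mathcal B}-\mathcal B\|_F^2\le C(k_\eta\delta^2+\eta^2).$$
Lemmas 1 and 2 do not use Condition 1. They give $k_\eta\le C\log(1/\delta)$ for $\eta=C'\delta$ with $C'$ large. ∎
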